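\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bmeta}{\bm{\eta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bb}{\bm{b}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bmf}{\boldsymbol{\mathcal{F}}}
\newcommand{\dkl}{D_{\mathrm{KL}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A SHORT PROOF OF THE RISK BOUNDS FOR\\ HIDDEN MARKOV FILTERING OVER GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Kayaalp, Bordignon, Vlaski, and Sayed that their diffusion filter for hidden Markov models (HMMs) stays within a bounded expected Kullback-Leibler (KL) divergence of the centralized Bayesian filter. We follow the ratio of an agent's belief to the centralized belief. Prediction averages such ratios arithmetically, cooperation averages them geometrically, and the function $r-1-\log r$ is convex for both kinds of average. The proof is self-contained, including the contraction of the KL divergence. It yields the original bounds, their later sharpening, and a finite-time version.
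\end{abstract}

\section{INTRODUCTION AND RELATED WORK}\label{sec:intro}

We study $K$ agents that sit on a graph and receive private measurements of a hidden Markov chain. Each agent keeps a \emph{belief}, i.e., a distribution over the states, and talks to its neighbors once per time step. The question is how far these beliefs can drift from the posterior of an observer who sees all the data. For the diffusion HMM strategy, Kayaalp, Bordignon, Vlaski, and Sayed \cite[Theorem 1]{source} bound the asymptotic expected KL divergence whenever the Dobrushin coefficient of the chain is below one. Our goal is a simple proof of that theorem.

The work \cite{source} omits its proof. The extended version \cite[Theorem 1 and Appendix A]{journal} proves a variant with $\sqrt K$ in place of $K$, and with a uniform bound on the log-likelihoods in place of an expected one. The work \cite{pomdp} carries the analysis over to controlled chains. These are the only proofs that we know of. They expand the log-ratio of the two beliefs into a likelihood term, a prior term, and two normalizing constants, and estimate these separately. The prior term is handled by quoting the strong data-processing inequality. The normalizing constants are compared through an auxiliary distribution for the observations and a mean value argument for the log-sum-exp function.\footnote{The expansion is displayed in the appendix of \cite{pomdp}. The remaining details of the two earlier proofs are reported from memory, and nothing below relies on them.} In comparison, we have one normalizing constant, and the inequality $\log z\le z-1$ removes it. What is left is linear in the centralized posterior, so its expectation can be read off.

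The overall plan, in which each step contracts the old error and adds a bounded new one, is shared with those proofs. For a single approximate filter it goes back to Boyen and Koller \cite{bk}. The fact that a transition contracts the KL divergence by the Dobrushin coefficient \cite{dobrushin} is due to Cohen et al.\ \cite{cohen}; a proof by an integral representation is in \cite[Theorem 3.1]{raginsky}. We prove this fact rather than quote it. The idea for that step, discarding a part of the kernel that acts identically on the two given inputs, is from \cite[Lemma 2]{bk}. We write the retained part in closed form, after which Jensen's inequality suffices. Removing a normalizing constant from an entropy by means of a nonnegative convex integrand is also a familiar device, used for instance by Holley and Stroock \cite{hs}.

\medskip
\noindent\textbf{Contributions}. After recalling the algorithm in Section \ref{sec:alg}, we prove Theorem \ref{th:main} in Section \ref{sec:main}. It contains the theorems of both \cite{source} and \cite{journal}. The main simplification is the chain \eqref{eq:chain}, which treats the Bayesian update, the likelihood mismatch, and the fusion of beliefs together. It uses no auxiliary distributions, no marginal likelihoods, and no derivatives. Corollary \ref{co:true} converts the result into a guarantee at the true hypothesis, and Section \ref{sec:examples} gives two examples.

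\section{ALGORITHM DESCRIPTION}\label{sec:alg}

The model and the four assumptions are those of \cite{source}. Random quantities are in boldface and logarithms are natural. The hidden state $\btheta_i^\circ$ is a Markov chain on a finite set $\Theta$, with initial law $\mu_0^\star$ and probability $T(y|x)$ of moving from $x$ to $y$. For a vector $p$ indexed by $\Theta$ we write
\begin{equation}
Tp(y)\triangleq\sum_{x\in\Theta}T(y|x)\,p(x).
\end{equation}
At time $i\ge1$, agent $k$ receives an observation $\bxi_{k,i}$ with mass or density function $L_k(\cdot|\btheta_i^\circ)$. As in any HMM, given the state trajectory, the joint observations $\bxi_i\triangleq\{\bxi_{k,i}\}_{k=1}^K$ are independent over time and the law of $\bxi_i$ depends only on $\btheta_i^\circ$.

\begin{assumption}\label{as:indep}
The joint likelihood factorizes over the agents: $L^\star(\xi_i|\theta)=\prod_{k=1}^K L_k(\xi_{k,i}|\theta)$.
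\end{assumption}

\noindent Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, and the weight is zero unless $\ell$ is a neighbor of $k$.

\begin{assumption}\label{as:graph}
The matrix $A=[a_{\ell k}]$ is primitive, symmetric, and doubly stochastic.
\end{assumption}

\begin{assumption}\label{as:lik}
There is $\alpha<\infty$ such that $|\log L_k(\xi|\theta)|\le\alpha$ for all $k$, all $\theta$, and all $\xi$ in the observation space of agent $k$.
\end{assumption}

\subsection{Optimal Centralized Belief Recursion}

Let $\bmf_i\triangleq\{\bxi_j\}_{j=1}^i$. The centralized posterior and time-adjusted prior are
\begin{equation}
\bmu_i^\star(\theta)\triangleq\mathbb P(\btheta_i^\circ=\theta\,|\,\bmf_i),\qquad
\bmeta_i^\star(\theta)\triangleq\mathbb P(\btheta_i^\circ=\theta\,|\,\bmf_{i-1}).
\end{equation}
The Markov property and Bayes' rule give
\begin{equation}\label{eq:central}
\bmeta_i^\star=T\bmu_{i-1}^\star,\qquad
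\bmu_i^\star(\theta)\propto L^\star(\bxi_i|\theta)\,\bmeta_i^\star(\theta),
\end{equation}
where $\propto$ hides a factor that does not depend on $\theta$. The tower property gives
\begin{equation}\label{eq:tower}
\e\big[\bmu_i^\star(\theta)\,\big|\,\bmf_{i-1}\big]=\bmeta_i^\star(\theta).
\end{equation}

\subsection{Diffusion HMM Strategy}

Fix a step-size $\gamma>0$. Starting from a belief $\mu_{k,0}$, agent $k$ computes for $i\ge1$:
\begin{align}
\bmeta_{k,i}&=T\bmu_{k,i-1} &&\text{(Evolve)}\label{eq:evolve}\\
\bpsi_{k,i}(\theta)&\propto L_k(\bxi_{k,i}|\theta)^{\gamma}\,\bmeta_{k,i}(\theta) &&\text{(Adapt)}\label{eq:adapt}\\
\bmu_{k,i}(\theta)&\propto\prod_{\ell=1}^K\bpsi_{\ell,i}(\theta)^{a_{\ell k}} &&\text{(Combine)}\label{eq:combine}
\end{align}

\section{MAIN RESULTS}\label{sec:main}

\begin{assumption}\label{as:init}
The initial beliefs $\mu_0^\star,\mu_{1,0},\dots,\mu_{K,0}$ have no zero entries.
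\end{assumption}

The kernel $T$ may have zeros, so later beliefs may vanish at some states. However, $T$ maps equal supports to equal supports, and the likelihoods are positive. By induction, all the distributions with time index $i$ in \eqref{eq:central}--\eqref{eq:combine} have the same non-random support. Ratios of beliefs are always taken on that support.

The posterior and prior risks of agent $k$ are
\begin{equation}
J_i(\bmu_{k,i})\triangleq\e\,\dkl(\bmu_i^\star\|\bmu_{k,i}),\qquad
\widetilde J_i(\bmeta_{k,i})\triangleq\e\,\dkl(\bmeta_i^\star\|\bmeta_{k,i}).
\end{equation}
The Dobrushin coefficient is the largest total variation distance between two transition laws. With $[t]_+\triangleq\max\{t,0\}$, it equals
\begin{equation}\label{eq:kappa}
\kappa=\kappa(T)\triangleq\max_{x,x'}\sum_y\big[T(y|x)-T(y|x')\big]_+ .
\end{equation}
Let $\bm{\mathcal L}_{\xi_t}$ be the vector with entries $\log L_\ell(\bxi_{\ell,t}|\theta)$, for all $\ell$ and $\theta$. Let $\rho_2$ be the second largest modulus of an eigenvalue of $A$ (zero if $K=1$). Set
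\begin{equation}
M\triangleq\sup_{t>0}\e\|\bm{\mathcal L}_{\xi_t}\|_\infty\le\alpha,\qquad
\lambda\triangleq\max\Big\{\Big|1-\frac K\gamma\Big|,\rho_2\Big\},\qquad
\beta\triangleq\max_k\sum_{\ell=1}^K|\gamma a_{\ell k}-1|.
\end{equation}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:indep}--\ref{as:init} hold and let $\kappa<1$. Then every agent $k$ satisfies
\begin{equation}\label{eq:main}
\limsup_{i\to\infty}J_i(\bmu_{k,i})\le\frac{2\beta M}{1-\kappa},\qquad
\limsup_{i\to\infty}\widetilde J_i(\bmeta_{k,i})\le\frac{2\kappa\beta M}{1-\kappa},
\end{equation}
and $\beta\le\sqrt K\gamma\lambda$. In particular, \eqref{eq:main} holds with $K\gamma\lambda$ in place of $\beta$, which is Theorem 1 of \cite{source}.
\end{theorem}

\begin{proof}
Write $\langle p,f\rangle\triangleq\sum_{\theta:\,p(\theta)>0}p(\theta)f(\theta)$, and let
\[
\phi(r)\triangleq r-1-\log r,\qquad r>0.
\]
Then $\phi\ge0$ and $\phi(1)=0$. Both $r\mapsto\phi(r)$ and $u\mapsto\phi(e^u)=e^u-1-u$ are convex. If two distributions $p,q$ have the same support, then $\langle p,q/p\rangle=1$, and hence
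\begin{equation}\label{eq:phi}
\dkl(p\|q)=\langle p,\phi(q/p)\rangle .
\end{equation}

\smallskip
\noindent\emph{Step 1: adapt and combine.} Fix $k$ and $i\ge1$. Since $\sum_\ell a_{\ell k}=1$, comparing \eqref{eq:adapt}--\eqref{eq:combine} with \eqref{eq:central} shows that $\bmu_{k,i}\propto\bmu_i^\star\,\bg\,e^{\bh}$, where
\[
\bg\triangleq\prod_{\ell=1}^K\Big(\frac{\bmeta_{\ell,i}}{\bmeta_i^\star}\Big)^{a_{\ell k}},\qquad
\bh\triangleq\sum_{\ell=1}^K(\gamma a_{\ell k}-1)\log L_\ell(\bxi_{\ell,i}|\cdot).
\]
At every state, $|\bh|\le\bb\triangleq\beta\|\bm{\mathcal L}_{\xi_i}\|_\infty$. Using this bound, then $\log z\le z-1$, and then the convexity of $\phi(e^u)$, we get
\begin{equation}\label{eq:chain}
\begin{aligned}
\dkl(\bmu_i^\star\|\bmu_{k,i})
&=\log\langle\bmu_i^\star,\bg e^{\bh}\rangle-\langle\bmu_i^\star,\log\bg+\bh\rangle\\
&\le2\bb+\log\langle\bmu_i^\star,\bg\rangle-\langle\bmu_i^\star,\log\bg\rangle\\
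&\le2\bb+\langle\bmu_i^\star,\phi(\bg)\rangle\\
&\le2\bb+\sum_\ell a_{\ell k}\big\langle\bmu_i^\star,\phi(\bmeta_{\ell,i}/\bmeta_i^\star)\big\rangle .
\end{aligned}
\end{equation}
Take expectations. The nonnegative functions $\phi(\bmeta_{\ell,i}/\bmeta_i^\star)$ depend only on $\bmf_{i-1}$, so \eqref{eq:tower} lets us replace $\bmu_i^\star$ by $\bmeta_i^\star$ in the last line. By \eqref{eq:phi},
\begin{equation}\label{eq:step1}
J_i(\bmu_{k,i})\le2\beta M+\sum_\ell a_{\ell k}\,\widetilde J_i(\bmeta_{\ell,i}).
\end{equation}

\smallskip
\noindent\emph{Step 2: evolve.} We show that distributions $p,q$ with the same support satisfy
\begin{equation}\label{eq:step2}
\dkl(Tp\|Tq)\le\kappa\,\dkl(p\|q).
\end{equation}
We may assume $d\triangleq q-p\ne0$. The positive and negative parts of $d$ have the same mass $\Delta>0$. Define
\begin{equation}\label{eq:S}
S(y|x)\triangleq\sum_{x':\,d(x)d(x')<0}\frac{|d(x')|}{\Delta}\,\big[T(y|x)-T(y|x')\big]_+ .
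\end{equation}
The weights $|d(x')|/\Delta$ in this sum add up to at most one, so $0\le S\le T$ entrywise and $\sum_yS(y|x)\le\kappa$. Pairing the terms $(x,x')$ and $(x',x)$ and using $[t]_+-[-t]_+=t$ gives
\[
\sum_xS(y|x)\,d(x)=\sum_{x,x':\,d(x)>0>d(x')}\frac{|d(x)|\,|d(x')|}{\Delta}\big(T(y|x)-T(y|x')\big)=Td(y).
\]
Therefore, whenever $Tp(y)>0$,
\[
\frac{Tq(y)}{Tp(y)}=1+\sum_{x:\,p(x)>0}\frac{S(y|x)\,p(x)}{Tp(y)}\Big(\frac{q(x)}{p(x)}-1\Big).
\]
Since $0\le S\le T$, the right-hand side is a convex combination of $1$ and the ratios $q(x)/p(x)$. The convexity of $\phi$ and $\phi(1)=0$ give
\[
Tp(y)\,\phi\Big(\frac{Tq(y)}{Tp(y)}\Big)\le\sum_{x:\,p(x)>0}S(y|x)\,p(x)\,\phi\Big(\frac{q(x)}{p(x)}\Big).
\]
Summing over $y$, and using $\sum_yS(y|x)\le\kappa$, $\phi\ge0$, and \eqref{eq:phi}, proves \eqref{eq:step2}.

\smallskip
\noindent\emph{Step 3: iterate.} Let $V_i\triangleq\max_kJ_i(\bmu_{k,i})$, so that $V_0<\infty$ by Assumption \ref{as:init}. By \eqref{eq:step2}, $\widetilde J_i(\bmeta_{k,i})\le\kappa V_{i-1}$ for all $k$. Then \eqref{eq:step1} gives $V_i\le\kappa V_{i-1}+2\beta M$. Hence, for all $i\ge1$,
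\begin{equation}\label{eq:finite}
J_i(\bmu_{k,i})\le\kappa^iV_0+\frac{2\beta M}{1-\kappa},\qquad
\widetilde J_i(\bmeta_{k,i})\le\kappa^iV_0+\frac{2\kappa\beta M}{1-\kappa},
\end{equation}
and \eqref{eq:main} follows.

Finally, the symmetric matrix $[\gamma a_{\ell k}-1]$ has eigenvalue $\gamma-K$ on the all-ones vector and agrees with $\gamma A$ on its orthogonal complement. Its spectral norm is thus $\max\{|\gamma-K|,\gamma\rho_2\}=\gamma\lambda$. Each column has Euclidean norm at most $\gamma\lambda$, so $\beta\le\sqrt K\gamma\lambda$ by the Cauchy-Schwarz inequality.
\end{proof}

Note that $\beta M\le\sqrt K\gamma\lambda\alpha$, so Theorem 1 of \cite{journal} follows as well. A reader who grants the classical inequality \eqref{eq:step2}, as the earlier analysis does, can skip Step 2.

The symmetry and the spectrum of $A$ enter only in the last paragraph of the proof. The bounds \eqref{eq:main} and \eqref{eq:finite} hold for any nonnegative weights with $\sum_\ell a_{\ell k}=1$.

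Observe also that $\beta\le\gamma+K$. For $\gamma=K$ and fixed $M$ and $\kappa$, the bounds \eqref{eq:main} therefore grow at most linearly with the network size. The corresponding factors in \cite{source} and \cite{journal} are $K^2\rho_2$ and $K^{3/2}\rho_2$. Linear growth is in line with the simulated risks in \cite[Table 1]{source}.

The work \cite{source} goes on to bound the beliefs at the true hypothesis in terms of the risk and a variance. Because $\phi$ is nonnegative, there is also a bound in terms of the risk alone.

\begin{corollary}\label{co:true}
Under the conditions of Theorem \ref{th:main}, for every agent $k$ and every $\epsilon>0$,
\begin{equation}
\limsup_{i\to\infty}\ \mathbb P\Big(\bmu_{k,i}(\btheta_i^\circ)\le e^{-\epsilon}\bmu_i^\star(\btheta_i^\circ)\Big)\le\frac{2\beta M}{(1-\kappa)(\epsilon-1+e^{-\epsilon})}.
\end{equation}
\end{corollary}

\begin{proof}
Let $\bm r\triangleq\bmu_{k,i}(\btheta_i^\circ)/\bmu_i^\star(\btheta_i^\circ)$. Given $\bmf_i$, the law of $\btheta_i^\circ$ is $\bmu_i^\star$, so \eqref{eq:phi} gives $\e\,\phi(\bm r)=J_i(\bmu_{k,i})$. Since $\phi$ decreases on $(0,1]$, the event $\bm r\le e^{-\epsilon}$ implies $\phi(\bm r)\ge\epsilon-1+e^{-\epsilon}$. Apply Markov's inequality and \eqref{eq:main}.
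\end{proof}

\section{NUMERICAL EXAMPLES}\label{sec:examples}

We first illustrate Step 2. Let $\Theta=\{0,1,2\}$, with $T(y|x)=1/2$ for $y\ne x$ and $T(x|x)=0$. Then $\kappa=1/2$, although no state can be reached from all three states in one step. Take $p=(\frac12,\frac14,\frac14)$ and $q=(\frac14,\frac12,\frac14)$. Formula \eqref{eq:S} gives $S(1|0)=S(0|1)=\frac12$, with all other entries zero, and indeed $Sd=Td=(\frac18,-\frac18,0)$. The two sides of \eqref{eq:step2} are $\frac18\log\frac32$ and $\frac18\log2$.

We next compare the constants. Consider a ring of $K\ge4$ agents, each giving weight $1/3$ to itself and to its two neighbors, and let $\gamma=K$. Then $\lambda=\rho_2=(1+2\cos(2\pi/K))/3$ and $\beta=2(K-3)$. Table \ref{tab:ring} lists the resulting factors.

\begin{table}[ht]
\centering
\caption{Network factors in the risk bounds for a ring with $\gamma=K$}\label{tab:ring}
\vspace{0.5em}
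\begin{tabular}{ccccc}
$K$ & $\rho_2$ & $K\gamma\lambda$ \cite{source} & $\sqrt K\gamma\lambda$ \cite{journal} & $\beta$\\
\hline
10 & 0.873 & 87.3 & 27.6 & 14\\
20 & 0.967 & 386.9 & 86.5 & 34\\
40 & 0.992 & 1586.9 & 250.9 & 74
\end{tabular}
\end{table}

\end{document}
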